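# Listing closed connected subgraphs between two support thresholds: polynomial delay down to a factor of two

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacterial genome-wide association studies can represent a polymorphic gene by a closed connected subgraph (CCS) of a de Bruijn graph. Under Tarone's correction, a CCS needs testing only if its support, the number of samples that carry it, is neither too small nor too large. `CALDERA` and the known polynomial-delay algorithms for CCSs enforce only one of these two bounds, and may visit exponentially many subgraphs when none is testable. Here we build a tree on exactly the CCSs with support in $[a,b]$, for any graph and any $b\ge 2a-2$. For $n$ samples, $p\le 2^n$ vertices and $m$ edges, it can be explored with delay $O(\lambda^2)$ in space $O(\lambda)$, where $\lambda=n(p+m)$. If the output is stored and degrees are bounded, the total time is within a factor $O(n^2)$ of the input and output size. Without a lower threshold, a randomized version achieves this in expectation in space $O(\lambda)$, at the price of a logarithmic factor. The factor two is optimal: for each smaller fixed rational ratio, deciding whether a solution exists is NP-complete. For Fisher and $\chi^2$ tests without covariates, we find all significant CCSs in time nearly linear in Tarone's correction factor, provided this factor is below an explicit bound exponential in the size of the smaller class.

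## 1 Introduction

Genome-wide association studies (GWAS) in bacteria look for sequences whose presence is associated with a trait such as drug resistance. A causal gene often occurs in several versions, so that none of its $k$-mers carries the whole signal. Roux de Bézieux et al. [2021] therefore test connected subgraphs of the de Bruijn graph, counting a subgraph as present in a sample when any of its vertices is. It is enough to test closed connected subgraphs (CCSs), which cannot be extended without gaining a sample. There may be exponentially many of them, but the procedure of Tarone [1990] ignores those that are too rare or too frequent to reach significance. Ideally, the computation would ignore them too.

Following Sese et al. [2014], the `CALDERA` method of Roux de Bézieux et al. [2021] does so for the frequent ones. Its main theorem shows how to generate children in a tree on the CCSs in which every subgraph contains its parent. A branch can then be cut once its support is too large. The theorem gives no running time, and all the subgraphs that are too rare are still visited.

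Running times are known from data mining, where CCSs appear, after complementing the data, as connectors. The algorithm of Boley et al. [2010] grows subgraphs with polynomial delay and accepts an upper bound on the support. That of Haraguchi and Nagamochi [2020], which follows the output-polynomial `COOMA` [Haraguchi et al., 2019], shrinks subgraphs and accepts a lower bound. Watanabe et al. [2024] compare such methods experimentally. Both delay bounds are at least quadratic in the number of vertices. Imposing the two constraints together is harder: even on complete graphs, prescribing the support exactly is NP-complete [Kuznetsov, 2001]. We know of no earlier output-polynomial algorithm for CCSs of arbitrary graphs under both constraints.

**Contributions.** We define a tree on the CCSs with support in $[a,b]$ whenever $b\ge 2a-2$, and explore it with polynomial delay and space (Theorem 1). The theorem also covers general monotone pruning criteria, and so includes the setting of `CALDERA`. In that setting we lower the expected amortized cost per subgraph, in space $O(\lambda)$, from quadratic in the size of the graph to nearly linear in the volume of the subgraph (Theorem 2). Finally, we show that the factor two cannot be lowered unless P = NP (Theorem 3), and determine the cost of slightly narrower windows (Theorem 4).

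| Method | Support bounds | Time per listed CCS $S$ | Space |
|---|---|---|---|
| `CALDERA` | upper | no bound given | no bound given |
| Boley et al. | upper | delay $O(p(np+m))$ | $O(\lambda)$ |
| Haraguchi and Nagamochi | lower | delay $O(np\lambda)$ | polynomial |
| Theorem 1(a) | both, $b\ge 2a-2$ | delay $O(\lambda^2)$ | $O(\lambda)$ |
| Theorem 1(b) | both, $b\ge 2a-2$ | amortized $O(n^2\,\mathrm{vol}(S))$ | grows with the output |
| Theorem 2 | upper | expected amortized $O(n^2\,\mathrm{vol}(S)\log p)$ | $O(\lambda)$ |

Table 1: Earlier general bounds, specialized to CCSs, and ours. The last two rows omit a start-up cost nearly linear in $\lambda$.

**Notation and goal.** Let $G$ be a simple undirected graph, not necessarily connected, with $p\ge2$ vertices and $m$ edges. Each vertex $v$ has a pattern $I(v)\subseteq[n]$, the set of samples containing it, and $\mathbb V_i=\{v:i\in I(v)\}$. We identify a subgraph with its nonempty vertex set $S$. Its pattern is $I(S)=\bigcup_{v\in S}I(v)$, its support is $|I(S)|$, and its volume is $\mathrm{vol}(S)=\sum_{v\in S}(1+\deg v)$. In a de Bruijn graph, $\mathrm{vol}(S)=O(|S|)$. We write $Ne(S)$ for the set of neighbors of $S$ outside $S$, and $S+v$ for $S\cup\{v\}$.

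For connected $S$, the closure $cl(S)$ is the component containing $S$ in the subgraph induced by $\{v:I(v)\subseteq I(S)\}$. A CCS is a connected set equal to its closure.

**Definition 1.** *A band is a pair $\mathcal L\subseteq\mathcal U$ of families of subsets of $[n]$, each closed under taking subsets. A subgraph is rare if its pattern is in $\mathcal L$. A vertex $v$ is light if $I(v)\in\mathcal L$, and heavy otherwise. The band is wide if*
$$A\cup I(v)\in\mathcal U\quad\text{for every }A\in\mathcal L\text{ and every light vertex }v.$$

Our goal is to list the set $\mathcal T$ of CCSs with pattern in $\mathcal U\setminus\mathcal L$. The window $[a,b]$ is the band $\mathcal L=\{A:|A|<a\}$, $\mathcal U=\{A:|A|\le b\}$, which is wide when $b\ge2a-2$. Bands with $\mathcal L=\emptyset$, as in `CALDERA`, and bands with $\mathcal U=2^{[n]}$ are always wide.

We set $\lambda=n(p+m)$. We assume that membership in $\mathcal L$ and $\mathcal U$ takes time $O(n)$, and that $n\ge\log_2p$; otherwise read $n+\log p$ for $n$. The delay includes the time before the first output and after the last.

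## 2 Background on testability and one-sided pruning

### 2.1 Testable supports form a window

Consider a binary phenotype with class sizes $1\le n_1\le n_2$ and no covariate. We use either Fisher's test, made two-sided by doubling the smaller tail, or the $\chi^2$ test, in the form of the Cochran–Mantel–Haenszel (CMH) test with one stratum. The least attainable p-value $p^\star$ then depends only on the support.

A CCS is testable at level $\delta$ if $p^\star\le\delta$. For $0<\alpha<1$, let $N(k)$ be the number of CCSs testable at level $\alpha/k$, and let $k_0$ be the least $k\ge1$ with $N(k)\le k$. Tarone's procedure declares a CCS significant if its p-value is at most $\alpha/k_0$.

The general shape of the testable region is well known [Llinares-López et al., 2015]. We need to know when it is a wide window. All proofs are in Section S-1.

**Lemma 1.** *The testable supports form a window $[a,n-a]$ with $n-a\ge2a-2$ in each of the following cases:*

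1. *for the $\chi^2$ test with critical value $\theta(n-1)$, if $0<\theta\le\min(\rho,1/(2\rho))$, where $\rho=n_1/n_2$;*
2. *for either test at level $\delta$, if $2^{1-2n_1/3}\le\delta<1$.*

### 2.2 Pruning on one side is not enough

**Proposition 1.** *For $2\le a\le b<n$, there is a tree with at most $n+1$ vertices that has no CCS with support in $[a,b]$, at least $2^{a-1}$ CCSs with smaller support, and $2^{n-b-1}$ CCSs with larger support.*

For $[a,b]=[n/3,2n/3]$, enforcing either bound and filtering by the other thus takes exponential time to output nothing. In particular, when $\alpha$ is such that $[a,b]$ is the testable window at level $\alpha$, we have $k_0=1$ and `CALDERA` visits at least $2^{a-1}$ subgraphs.

## 3 Exploring only the subgraphs of a wide band

### 3.1 What the exploration requires

We use reverse search [Avis and Fukuda, 1996], which needs an acyclic parent rule whose inverse can be computed. A rule that always shrinks the subgraph eventually leaves the band, and so may a rule that always grows it. Ours does both. To remain invertible, it is built from covers: a CCS $T$ *covers* a CCS $S$ if $S\subsetneq T$ and no CCS lies strictly between them.

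Two operations produce covers, with ties broken by least index.

- For a CCS $S$ and $x\in Ne(S)$, consider the $v\in Ne(S)$ with $I(v)\subseteq I(S+x)$, and choose one that minimizes $|I(S+v)|$. Set $\mathrm{up}(S,x)=cl(S+v)$.
- For CCSs $B\subsetneq T$, consider for each $i\in I(T)\setminus I(B)$ the component of $T\setminus\mathbb V_i$ containing $B$. Let $\mathrm{down}(T,B)$ be one with the most vertices.

**Lemma 2.** *The set $\mathrm{up}(S,x)$ covers $S$, and $\mathrm{down}(T,B)$ is a CCS covered by $T$. If $T$ covers $S$, then $T=cl(S+v)$ for every $v\in Ne(S)\cap T$, and $S$ is a component of $T\setminus\mathbb V_i$ for every $i\in I(T)\setminus I(S)$. Such $v$ and $i$ exist.*

We exclude cycles by means of a greedy ordering of each subgraph. Canonical orderings also measure progress in proximity search [Conte et al., 2022], and Elbassioni [2015] combines deletions and additions to list connected subgraphs of fixed order. The difficulty specific to our setting is that deleting one sample can remove many others, so that a single step may fall far below the band.

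### 3.2 Defining and exploring the tree over $\mathcal T$

Fix a wide band. A *light component* is a component of the subgraph induced by the light vertices. Number the heavy vertices first, in any order, and then each light component in breadth-first order. Every light vertex other than the first of its component then has a smaller light neighbor.

**Definition 2.** *The trace of a connected set $S$ is the word $w(S)=(v_1,\dots,v_r,\infty)$ built as follows. Let $v_1=\min S$. Let $v_{j+1}$ be the least $v\in S\cap Ne(\{v_1,\dots,v_j\})$ such that $\{v_1,\dots,v_j,v\}$ is rare, and stop when there is none. The core of $S$ is $K(S)=\{v_1,\dots,v_r\}$.*

Traces are compared lexicographically, with $\infty$ larger than every vertex.

Let $T$ be a CCS whose least vertex $v_1$ is light, so that $T$ lies in a light component $H$. Its *guide* $x$ is given by the first rule that applies.

- **(G1)** If $K(T)+v$ is rare for some $v\in Ne(K(T))$, then $x$ is the least such $v$.
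- **(G2)** If $v_1\ne\min H$, then $x$ is the least light neighbor of $v_1$.
- **(G3)** If $w(T)\ne w(H)$, then $x$ is the letter of $w(H)$ at the first position where they differ.

If no rule applies, or if $\min T$ is heavy, then $T$ has no guide.

**Lemma 3.** *Let $S,S'$ be connected and let $T$ be a CCS.*

1. *If $K(S)\subseteq S'$, then $w(S')\le w(S)$, with equality if also $S'\subseteq S$.*
2. *If $\min T$ is light, then $K(T)$ is a CCS and a maximal rare connected subset of $T$.*
3. *The existence and value of the guide depend only on $w(T)$. The guide is light and belongs to $Ne(T)$.*

Let $\mathcal M$ be the set of inclusion-maximal rare connected sets of $G$. Its elements are closed, because the closure of a rare set is rare. They are the only rare sets that the parent rule passes through.

**Definition 3.** *For $T\in\mathcal T\cup\mathcal M$, let $B=cl(K(T))$.*

- *If $T$ has a guide $x$ and $I(T+x)\in\mathcal U$, set $\pi(T)=\mathrm{up}(T,x)$.*
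- *Otherwise, if $T\ne B$, set $\pi(T)=\mathrm{down}(T,B)$.*
- *Otherwise, $T$ is terminal and $\pi(T)$ is undefined.*

*The parent $\mathcal P(T)$ of $T\in\mathcal T$ is the first element of $\mathcal T$ among $\pi(T),\pi^2(T),\dots$, or $\emptyset$ if there is none.*

**Lemma 4.** *The map $\pi$ takes values in $\mathcal T\cup\mathcal M$ and has no cycle. A terminal element of $\mathcal T$ is the closure of its least vertex, which is heavy. An element $K\in\mathcal M$ is either terminal and equal to the core of a light component, or covered by $\pi(K)\in\mathcal T$.*

Hence $\mathcal P$ defines a tree on $\mathcal T\cup\{\emptyset\}$ rooted at $\emptyset$, and a parent is found with at most two applications of $\pi$. To invert $\mathcal P$, we define the *moves* from $S\in\mathcal T$ to be:

- **(M1)** the sets $S+v$, for $v\in Ne(S)$;
- **(M2)** the components $K$ of $S\setminus\mathbb V_i$, for $i\in I(S)$;
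- **(M3)** the sets $K+v$, for $(i,K)$ as in (M2) and $v\in Ne(K)$.

The moves from $\emptyset$ are the heavy singletons and the sets $K(H)+v$, for $H$ a light component and $v\in Ne(K(H))$. Moves obtained from different choices of $i$, $K$, $H$ or $v$ count as different.

**Lemma 5.** *Given $T\in\mathcal T$, one can compute in time $O(\lambda)$ both $\mathcal P(T)$ and a designated move from $\mathcal P(T)$ whose closure is $T$.*

**Algorithm 1** Children of $S\in\mathcal T\cup\{\emptyset\}$

1. **for** each move $M$ from $S$ with $I(M)\in\mathcal U\setminus\mathcal L$, in a fixed order, **do**
2. $\quad T\leftarrow cl(M)$
3. $\quad$ **if** $\mathcal P(T)=S$ and $M$ is the designated move of $T$ **then** report $T$

**Theorem 1.** *For any graph and any wide band, in particular any window with $b\ge2a-2$, Algorithm 1 reports each element of $\{T\in\mathcal T:\mathcal P(T)=S\}$ exactly once, and nothing else, in time $O(\lambda^2)$. Moreover, $\mathcal T$ can be listed deterministically and without repetition in either of the following ways:*

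*(a) with delay $O(\lambda^2)$ and space $O(\lambda)$;*

*(b) in an order $T_1,T_2,\dots$ such that $T_j$ is output within time $O(\lambda+n^2\sum_{l\le j}\mathrm{vol}(T_l))$. The total time is $O(\lambda+n^2\sum_{T\in\mathcal T}\mathrm{vol}(T))$ and the space is $O(\lambda+n\sum_{T\in\mathcal T}|T|)$.*

### 3.3 A faster exploration when there is no lower threshold

When $\mathcal L=\emptyset$, all vertices are heavy and any numbering is allowed. Each subgraph then contains its parent, as in `CALDERA`, and the parent does not depend on $\mathcal U$. A random numbering lets us reject false children early, an idea borrowed from the least-element lists of Cohen [1997].

**Theorem 2.** *If $\mathcal L=\emptyset$, a randomized algorithm lists $\mathcal T$ without error or repetition, in space $O(\lambda)$ and expected time*
$$O\Big(\big(\lambda+n^2\textstyle\sum_{T\in\mathcal T}\mathrm{vol}(T)\big)\log p\Big).$$

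On graphs of bounded degree, the cost per subgraph is $O(n^2|T|\log p)$, against $O(np^2)$ for Boley et al. [2010]. This is smaller whenever $n\log p=o(p)$, even for the largest subgraphs. The bacterial datasets of Roux de Bézieux et al. [2021] have hundreds of samples and over a million vertices.

### 3.4 Finding the significant subgraphs

A two-sided tree depends on the level, so we locate $k_0$ by truncated runs instead of updating it during one traversal.

**Corollary 1.** *For the tests of Section 2.1, suppose that $k_0\le\alpha\,2^{2n_1/3-2}$. Apart from the evaluation of p-values, $k_0$ and all significant CCSs can be computed in time $O(n\lambda\,k_0\log(2k_0))$, or in time $O(\lambda^2k_0\log(2k_0))$ with space $O(\lambda)$.*

For $n_1=100$ and $\alpha=0.05$, the condition allows every $k_0\le10^{18}$.

## 4 Limits for narrower windows

### 4.1 Hardness below the factor two

**Theorem 3.** *Let $X\subset(0,1]$ be a fixed finite union of closed intervals with rational endpoints. Suppose that $X$ has a connected component $[\xi,\eta]$ with $\eta<\min(2\xi,1)$. Deciding whether some CCS $S$ has $|I(S)|/n\in X$ is NP-complete, even on graphs of maximum degree three.*

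No output-polynomial algorithm therefore exists for these supports unless P = NP. The proof uses a chain of bubbles, the shape that a polymorphic gene takes in a de Bruijn graph. It is in the style of hardness proofs for paths with few colors [Broersma et al., 2005]. For the $\chi^2$ test, it shows that the first condition of Lemma 1 is the exact boundary.

**Corollary 2.** *Fix rationals $0<\rho\le1$ and $0<\theta<1$, and consider the $\chi^2$ test with $n_1/n_2=\rho$ and critical value $\theta(n-1)$. If $\theta\le\min(\rho,1/(2\rho))$, the testable CCSs can be listed with polynomial delay and space. Otherwise, deciding whether one exists is NP-complete.*

### 4.2 Windows just below the threshold

**Theorem 4.** *Let $b\ge3a/2$ and $d=2a-2-b\ge1$. The $N$ CCSs with support in $[a,b]$ can be listed in total time $O(4^dp\lambda^2(N+1))$ and space $O(\lambda)$. Under the Exponential Time Hypothesis (ETH), no algorithm decides whether $N>0$ for such windows in time $2^{o(d)}\lambda^{O(1)}$.*

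## 5 Discussion

Rare subgraphs need not be enumerated in order to reach the testable ones, provided the upper support threshold is about twice the lower one. Below that ratio, even finding one subgraph is NP-hard.

Our results are theoretical, and we have not implemented the algorithms. For the CMH test with several strata, the envelope of Papaxanthos et al. [2016] defines a family $\mathcal U$ closed under subsets. Theorems 1 and 2 then apply with $\mathcal L=\emptyset$, up to the cost of evaluating the envelope. That band also contains untestable patterns, so we claim no analogue of Corollary 1 with covariates. We also leave open whether the time of Theorem 1(b) can be reached in polynomial space for two-sided bands.

## S-1 Proofs

### S-1.1 Lemma 1: the testable window is wide

**Case 1.** Let the support be $x$, with $y$ of these samples in the smaller class. Supports $0$ and $n$ are untestable. Otherwise the statistic is
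$$\frac{(n-1)(ny-xn_1)^2}{n_1n_2\,x(n-x)}.$$
It is convex in $y$, so it is largest at an extreme value of $y$. Put $o=x/(n-x)$. At $y=\min(x,n_1)$ the statistic equals $(n-1)\min(o/\rho,\rho/o)$. Complementing the pattern gives the other extreme, with $1/o$ in place of $o$. Thus $x$ is testable exactly when
$$o\in[\theta\rho,\ \rho/\theta]\ \cup\ [\theta/\rho,\ 1/(\theta\rho)].\tag{1}$$
If $\theta\le\rho$, this union is $[\theta\rho,1/(\theta\rho)]$, which gives a window $[a,n-a]$. If also $\theta\rho\le1/2$, then $a\le\lceil n/3\rceil$. Hence $3a\le n+2$, as required.

**Case 2, $\chi^2$ test.** Since $\mathbb P(\chi_1^2>\tau)\le e^{-\tau/2}$, the critical value is at most $2\ln(1/\delta)\le n_1-1$. So $\theta\le n_1/n\le\min(\rho,1/2)$, and Case 1 applies.

**Case 2, Fisher's test.** The smallest upper tail at support $x$ is
$$f(x)=\prod_{j=0}^{x-1}\frac{n_1-j}{n-j}\quad(x\le n_1),\qquad f(x)=\prod_{j=0}^{n_1-1}\frac{x-j}{n-j}\quad(x\ge n_1),$$
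and the smallest lower tail is $f(n-x)$. The function $f$ decreases and then increases, so $\{x:f(x)\le\delta/2\}$ is an interval of integers. It contains $x_0=\min(n_1,\lceil n/3\rceil)$, because $f(x_0)\le2^{-x_0}\le2^{-2n_1/3}$. It contains $\lfloor n/2\rfloor$, where $f\le2^{-n_1}$. Its union with its mirror image is therefore a window $[a,n-a]$ with $a\le\lceil n/3\rceil$. ∎

### S-1.2 Proposition 1: exponentially many subgraphs on each side

Take a star whose center has the empty pattern and whose leaves have patterns $\{1\},\dots,\{a-1\}$. Take a second star with center pattern $[b+1]$ and leaf patterns $\{b+2\},\dots,\{n\}$. Join both centers to a vertex with pattern $[n]$.

A connected set containing that vertex or the second center has support above $b$. Every other connected set has support below $a$. For either star, the closures of the center together with different sets of leaves have different patterns, which gives the two counts. ∎

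### S-1.3 Lemma 2: covers

We use three consequences of the definition of the closure.

- **(F1)** If $S$ is connected and meets a CCS $T$, and $I(S)\subseteq I(T)$, then $cl(S)\subseteq T$. Indeed, $cl(S)$ is a connected subset of $\{v:I(v)\subseteq I(T)\}$ that meets the component $T$.
- **(F2)** CCSs $S\subsetneq T$ satisfy $I(S)\subsetneq I(T)$. Otherwise (F1) would give $T\subseteq S$.
- **(F3)** If $T$ is a CCS, each component of $T\setminus\mathbb V_i$ is a CCS. Indeed, each of its neighbors contains either $i$ or a sample outside $I(T)$.

Let $\mathrm{up}(S,x)=cl(S+v)$, and suppose that a CCS $S'$ lies strictly between $S$ and this set. Take $v'\in Ne(S)\cap S'$. By (F2), $I(S+v')\subseteq I(S')\subsetneq I(S+v)$, which contradicts the choice of $v$.

The set $\mathrm{down}(T,B)$ is a CCS by (F3), and is a proper subset of $T$. Suppose that a CCS $S'$ lies strictly between it and $T$. By (F2) there is $i\in I(T)\setminus I(S')$. The component of $T\setminus\mathbb V_i$ containing $B$ contains $S'$, which contradicts maximality.

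Finally, let $T$ cover $S$. A vertex $v\in Ne(S)\cap T$ exists by connectivity, and $S\subsetneq cl(S+v)\subseteq T$ forces $cl(S+v)=T$. A sample $i\in I(T)\setminus I(S)$ exists by (F2). The component of $T\setminus\mathbb V_i$ containing $S$ is a CCS other than $T$, so it equals $S$. ∎

### S-1.4 Lemma 3: traces and guides

**Part 1.** We have $\min S'\le\min S$. Suppose the traces agree on their first $j$ vertices. If the next letter of $w(S)$ is a vertex, it lies in $K(S)\subseteq S'$ and is eligible for $S'$, so the next letter of $w(S')$ is no larger. The same is trivially true if that letter is $\infty$. Thus $w(S')\le w(S)$. If $S'\subseteq S$, then $K(S')\subseteq S$ gives the reverse inequality.

**Part 2.** The core is rare by construction. A rare connected subset of $T$ strictly containing it would contain a neighbor $v$ of the core with $K(T)+v$ rare, contrary to the stopping rule. The closure of the core is rare and lies in $T$ by (F1), so it equals the core.

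**Part 3.** The trace determines $K(T)$, $v_1$ and $H$, and hence the guide. It remains to check that $x$ is light, adjacent to $K(T)$, and outside $T$.

Under (G1), $x$ is light because $K(T)+x$ is rare, and $x\notin T$ by Part 2. Under (G2), the numbering gives $x<v_1=\min T$.

Under (G3), Part 1 gives $w(H)<w(T)$. The words share a prefix $v_1,\dots,v_j$ with $j\ge1$, since (G2) does not apply. Thus $x$ is a vertex of $H$ that is eligible after this prefix and smaller than the next letter of $w(T)$. It is adjacent to the prefix, and the definition of $w(T)$ excludes $x\in T$. ∎

### S-1.5 Lemma 4: the reduction is valid

Let $T\in\mathcal T\cup\mathcal M$, $K=K(T)$ and $B=cl(K)$. By (F1), $B\subseteq T$.

**An up step ends in $\mathcal T$.** Its pattern is contained in $I(T+x)$, so it is in $\mathcal U$. The result strictly contains $T$, which is either non-rare or maximal rare. The result is therefore not rare.

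**A down step ends in $\mathcal T\cup\mathcal M$.** Let $S=\mathrm{down}(T,B)$. Its pattern is in $\mathcal U$, so we may assume that $S$ is rare. Then $\min T\in S$ is light, all vertices of $T$ are light, and $S=K$ by Lemma 3(2).

Suppose that $K\notin\mathcal M$. Then (G1) applies, and $K+x$ is rare for the guide $x$. By Lemma 2, $T=cl(K+u)$ for some $u\in T$, and $u$ is light. Wideness gives
$$I(T+x)=I(K+x)\cup I(u)\in\mathcal U.$$
The step would then have been an up step, a contradiction. Hence $S\in\mathcal M$.

**There is no cycle.** In both kinds of step, $K\subseteq\pi(T)$, so $w(\pi(T))\le w(T)$ by Lemma 3(1). Along a cycle the trace would be constant, and so would the guide $x$, if any. An up step satisfies $I(\pi(T)+x)=I(T+x)\in\mathcal U$, so on the cycle it would be followed by another up step. The cycle would thus consist only of up steps or only of down steps. Both are impossible, because the inclusions are strict.

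**Terminal elements of $\mathcal T$.** If $T=cl(K)$ is not rare, then $K$ is not rare. So $\min T$ is heavy and $K=\{\min T\}$.

**Elements of $\mathcal M$.** If $T\in\mathcal M$, then $T=K=B$ by Lemma 3(2). If $T$ has a guide $x$, wideness gives $I(T+x)\in\mathcal U$. The step is then an up step, and $\pi(T)\in\mathcal T$ covers $T$. Otherwise $T$ is terminal. In that case (G3) does not apply, so $w(T)=w(H)$ and $T=K(H)$. ∎

### S-1.6 Lemma 5: every child comes from a move

Let $S=\mathcal P(T)$. By Lemma 4, the following cases are exhaustive. We designate one move in each.

1. If $T$ is terminal, take $\{\min T\}$.
2. If $\pi(T)=S\subsetneq T$, take $S+v$ with $v=\min(Ne(S)\cap T)$.
3. If $\pi(T)=S\supsetneq T$, take the component $T$ of $S\setminus\mathbb V_i$ with $i=\min(I(S)\setminus I(T))$.
4. If $\pi(T)=K\in\mathcal M$ is not terminal, both $T$ and $S=\pi(K)$ cover $K$. Take the move (M3) given by $i=\min(I(S)\setminus I(K))$, $K$ and $v=\min(Ne(K)\cap T)$.
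5. If $\pi(T)=K\in\mathcal M$ is terminal, then $K=K(H)$ for a light component $H$. Take $K+v$ with $v=\min(Ne(K)\cap T)$.

By Lemmas 2 and 4, each is a move from $S$ with closure $T$.

A closure is found by a graph search, in time $O(n)$ times its volume. To compute a trace, keep the unexamined neighbors of the current prefix that lie in the set in a heap. A vertex that fails the rarity test never passes it later, since $\mathcal L$ is closed under subsets. So $w(T)$ takes time $O(n\,\mathrm{vol}(T))$, and the numbering and all the $w(H)$ together take time $O(\lambda)$.

The guide and the operation up need a scan of the neighbors and at most one closure. The operation down needs at most $n$ searches of cost $O(\mathrm{vol}(T))$. Hence $\pi$ takes time $O(\lambda)$, and it is evaluated at most twice. ∎

### S-1.7 Theorem 1: Algorithm 1 inverts the reduction

The test in line 3 accepts only children. By Lemma 5, it accepts each child for exactly one move.

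For fixed $i$, the components $K$ of $S\setminus\mathbb V_i$ are disjoint, so $\sum_K(1+|Ne(K)|)\le\mathrm{vol}(S)$. There are therefore at most $(n+1)\mathrm{vol}(S)=O(\lambda)$ moves from $S\in\mathcal T$. Likewise, there are at most $p+2m$ moves from $\emptyset$. Each move is handled in time $O(\lambda)$, reusing the same memory.

**Part (a).** Traverse the tree depth first, storing only the current node and the parity of its depth. Algorithm 1 gives the first child of a node. To find the next sibling of $T$, run it on $\mathcal P(T)$ and take the child reported after $T$. Successive events of the traversal, that is, entries into and exits from nodes, are thus separated by time $O(\lambda^2)$.

Following Uno [2003], output a nonempty node on entry if its depth is even, and on exit if its depth is odd. An entry at odd depth is followed by an entry at even depth or an exit at odd depth. The same holds for an exit at positive even depth. So, apart from the two events at the root, no two consecutive events are both silent.

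**Part (b).** As in Nourine and Raynaud [1999], we record solutions in a trie. For each discovered $T$, it holds the keys $(I(T),u)$ for all $u\in T$. Keys have $O(n)$ bits. By (F1) and (F2), a connected set $M$ containing $u$ has closure $T$ if and only if $I(M)=I(T)$ and $u\in T$. One lookup, in time $O(n)$, therefore tells whether $cl(M)$ is known, without computing it.

Process $\emptyset$, and then each discovered set, by scanning its moves. If a move has its pattern in $\mathcal U\setminus\mathcal L$ and an unknown closure $T$, compute $T$, output it, record it and queue it. This takes time $O(n\,\mathrm{vol}(T))$. Only elements of $\mathcal T$ are output, each at most once. All of them are reached, by Lemma 5 and induction on the depth.

A scan needs only the pattern and one vertex of each move. For $S\in\mathcal T$, it takes time $O(n\,\mathrm{vol}(S))$ for (M1) and for each sample $i$, hence $O(n^2\mathrm{vol}(S))$ in all. For $\emptyset$ it takes time $O(\lambda)$. Every other scanned set has already been output, which gives the time bounds. The trie and the queue account for the additional space. ∎

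### S-1.8 Theorem 2: rejecting false children early

Give each vertex $v$ a number $1+\deg v$ of tickets, shuffle all tickets uniformly, and number the vertices in the order of their first tickets. For fixed sets $S\subseteq S'$,
$$\mathbb P(\min S'\in S)=\mathrm{vol}(S)/\mathrm{vol}(S').\tag{2}$$
Since $\mathcal L=\emptyset$, there are no guides. The parent of $T$ is $\emptyset$ if $T=cl(\{\min T\})$, and is $\mathrm{down}(T,cl(\{\min T\}))$ otherwise. So a child $T$ of $S\ne\emptyset$ covers $S$ and has $\min T\in S$. We traverse this tree recursively.

**Finding covers.** Every CCS strictly containing $S$ contains some $cl(S+v)$ with $v\in Ne(S)$. By (F1) and (F2), the covers of $S$ thus correspond bijectively to the inclusion-minimal patterns among the $I(S+v)$. Discard the patterns outside $\mathcal U$. Then repeatedly select a remaining pattern of least size and discard all those containing it. This gives one representative $v$ for each cover in $\mathcal T$. It takes time $O(n\,\mathrm{vol}(S))$ initially and the same per cover.

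**Testing a cover $T$.** Explore $T$ by a breadth-first search from $S$, breaking all ties by the original input order. The order $u_1,u_2,\dots$ in which it expands $T\setminus S$ is then independent of the tickets. Before expanding $u_j$, abort if $u_j<\min S$; in that case $T$ is not a child.

Let $W_j=\mathrm{vol}(S\cup\{u_1,\dots,u_j\})$. Expanding $u_j$ costs $O(n(W_j-W_{j-1}))$, and by (2) this happens with probability $W_0/W_j$. Moreover,
$$\sum_{j\ge1}\frac{W_j-W_{j-1}}{W_j}\le\ln\frac{\mathrm{vol}(T)}{W_0}\le2\ln p.$$
So the search takes expected time $O(n\,\mathrm{vol}(S)\log p)$.

The search finishes with probability $\mathrm{vol}(S)/\mathrm{vol}(T)$. We then test whether $\mathcal P(T)=S$ in time $O(n\,\mathrm{vol}(T))$, which adds $O(n\,\mathrm{vol}(S))$ in expectation.

**Summing the costs.** Whatever the numbering, each pair of elements of $\mathcal T$ in which $T$ covers $S$ is examined once. By Lemma 2, the sets covered by a fixed $T$ are components of the $n$ sets $T\setminus\mathbb V_i$. Their volumes sum to at most $n\,\mathrm{vol}(T)$. The pairs with upper element $T$ therefore cost $O(n^2\mathrm{vol}(T)\log p)$ in expectation.

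The children of $\emptyset$ are found by the same truncated search of $cl(\{v\})$ from $\{v\}$, for each $v$ with $I(v)\in\mathcal U$. This takes expected time $O(\lambda\log p)$ in total.

Supports increase strictly along a branch, so the recursion has depth $O(n)$. Each level stores $O(p)$ vertex names, and patterns are recomputed for each test in time $O(n|S|)$. The space is $O(\lambda)$. ∎

### S-1.9 Corollary 1: computing the threshold

Since $N(k)$ is non-increasing, $N(k)\le k$ holds exactly for $k\ge k_0$. Doubling followed by bisection finds $k_0$ with $O(\log(2k_0))$ queries, all with $k<2k_0$. For these values, $2^{1-2n_1/3}\le\alpha/k<1$, so the testable window is wide by Lemma 1.

Answer each query by listing that window and stopping after $k+1$ outputs. This takes time $O(kn\lambda)$ by Theorem 1(b), or $O(k\lambda^2)$ by Theorem 1(a). A last run at $k_0$ lists at most $k_0$ subgraphs, which include all the significant ones, and we test each of them. ∎

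### S-1.10 Theorem 3 and Corollary 2: hardness

Membership in NP is clear. We reduce from Vertex Cover. Let $\Gamma$ be a graph on $[q]$ without isolated vertices, and let $1\le c\le q$ be the budget.

**The graph.** For each edge $\{i,j\}$ of $\Gamma$, create a bubble. It consists of an entry and an exit with empty patterns, and two middle vertices with patterns $\{i\}$ and $\{j\}$, each adjacent to the entry and the exit. Chain the bubbles by joining each exit to the next entry. Attach a vertex $s$ to the first entry and a vertex $t$ to the last exit. The maximum degree is three.

Give $s$ and $t$ patterns inside $[n]\setminus[q]$, each of size $z$, whose union has size $b-c$. The integers $n,z,b$ are chosen below. A connected set has support:

- at most $q$, if it contains neither $s$ nor $t$;
- in $[z,z+q]$, if it contains exactly one of them;
- equal to $b-c+\ell$, if it contains both, where $\ell$ is the number of its samples in $[q]$.

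In the last case the set contains a middle vertex of every bubble, so these $\ell$ samples form a vertex cover of $\Gamma$.

Conversely, extend a vertex cover of size at most $c$ to one of size exactly $c$. Delete the middle vertices whose samples lie outside it. What remains is a CCS of support $b$.

**The parameters.** Choose a rational $\zeta$ with $\eta/2<\zeta<\xi$ and $[\zeta,\xi)\cap X=\emptyset$. Choose $\gamma>0$ so small that $\eta+\gamma\le1$ and the three intervals $[0,\gamma]$, $[\zeta,\zeta+\gamma]$ and $(\eta,\eta+\gamma]$ avoid $X$. Take $n=O(q)$ with $n\ge q/\gamma$ such that $z=\zeta n$ and $b=\eta n$ are integers.

Then $z\le b-c\le\min(2z,n-q)$, so the patterns of $s$ and $t$ exist. A CCS with support in $nX$ must contain both vertices and have $\ell\le c$. Since $b\in nX$, such a CCS exists if and only if $\Gamma$ has a vertex cover of size at most $c$. This proves Theorem 3.

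**Corollary 2.** The positive part follows from Lemma 1 and Theorem 1. For the other part, let $X$ be the set of fractions $x/n$ described by (1).

- If $\theta\le\rho$ and $\theta\rho>1/2$, then $X=[\xi,1-\xi]$ with $\xi>1/3$.
- If $\rho<\theta<1$, then $X$ has the component $[\theta/(\theta+\rho),\,1/(1+\theta\rho)]\subset(1/2,1)$.

The reduction applies in both cases, with $n$ also chosen so that $n_1=n\rho/(1+\rho)$ is an integer. ∎

### S-1.11 Theorem 4: windows just below the threshold

**Upper bound.** Let $g=b-a+1$. Since $b\ge3a/2$, we have $d\le g$. Call a vertex *large* if its support exceeds $g$.

We first list the solutions without a large vertex. Let $G'$ be obtained by deleting the large vertices. The window is wide on $G'$, because $(a-1)+g=b$. Apply Theorem 1(a) to $G'$ and output only the sets that are closed in $G$. This finds every solution contained in $G'$. Each listed set $S$ is a component of $T\cap G'$, where its closure $T$ in $G$ is a solution. So at most $pN$ sets are listed.

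For the other solutions, use the tree on $G$ with $\mathcal L=\emptyset$ and $\mathcal U=\{A:|A|\le b\}$, numbering the large vertices first. The least vertex is constant on each subtree below $\emptyset$. Traverse the subtrees in which it is large, and output the sets of support at least $a$. It remains to count the visited sets of smaller support.

Fix a large vertex $h$. A CCS $S\ni h$ of support below $a$ is determined by $I(S)\setminus I(h)$, which has at most $(a-1)-(g+1)=d-1$ elements. Thus $S$ lies in the component $Z$ of $h$ in $\{v:|I(v)\setminus I(h)|<d\}$.

If $|I(Z)|<a$, then $|I(Z)\setminus I(h)|<d$, and there are at most $2^d$ such sets $S$. Otherwise, add neighbors to $S$ within $Z$, one at a time, until the support is at least $a$. It is then at most $a+d-2\le b$. The closure $T$ of this set is a solution with $I(S)\subseteq I(T)$ and $|I(T)\setminus I(h)|<2d$. Each solution accounts in this way for at most $4^d$ sets $S$.

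Summing over $h$, at most $4^dp(N+1)$ visited sets have support below $a$. Each visited set costs $O(\lambda^2)$, which gives the upper bound.

**Lower bound.** Use the graph of Section S-1.10 with
$$z=3q+3,\qquad a=z+q+1,\qquad b=2z+c,\qquad n=2z+q.$$
The patterns of $s$ and $t$ are then disjoint, $b\ge3a/2$, and $d=2q-c\in[q,2q]$. A CCS has support in $[a,b]$ only if it contains $s$ and $t$ and has $\ell\le c$. So a solution exists if and only if $\Gamma$ has a vertex cover of size at most $c$.

Since $\lambda=q^{O(1)}$, an algorithm running in time $2^{o(d)}\lambda^{O(1)}$ would solve Vertex Cover on $q$ vertices in time $2^{o(q)}$. This is impossible under ETH [Impagliazzo et al., 2001]. ∎
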